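# Lot-sizing with stock fixed charges: convexifying $r$ periods at a time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Wagner–Whitin relaxation of constant-capacity lot-sizing with stock upper bounds and stock fixed charges is an intersection of discrete lot-sizing sets, one for each stock variable. Di Summa and Wolsey described the convex hulls of these sets and observed that their intersection is not tight. We ask how much is lost, and how much is recovered by convexifying the sets $r$ at a time in all possible ways. For nonnegative costs, we show that the worst-case ratio between the integer optimum and the resulting bound is exactly $e/(e-1)$ for every fixed $r$. It still tends to $e/(e-1)$ for $r=N^{o(1)}$, where $N$ is the smaller of the horizon and the stock bound measured in batches. When the demands are multiples of the capacity, we also find the limiting ratio for $r=N^\delta$, and it is a step function of $\delta$. For an integer $L\ge2$ and $1/L<\delta<1/(L-1)$ it equals $1/(1-e^{-\lambda})$, where $\lambda$ is the mean of a Poisson variable $\Pi$ with $\mathbb E\min\{\Pi,L\}=1$. For such demands we also describe the convex hull of the whole relaxation in the original variables.

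**Keywords:** mixed integer programming, discrete lot-sizing, stock fixed costs, integrality gap, convex hull.

## 1 Introduction

A standard way to strengthen a lot-sizing formulation is to attach a simple mixed integer set to each stock variable and to add the convex hulls of these sets. For constant capacities with upper bounds and fixed charges on the stocks, Di Summa and Wolsey [6] found the hull of each such set. They also reported that, contrary to their initial conjecture, these hulls do not intersect in the hull of the Wagner–Whitin relaxation.

We ask how many stock variables have to be treated together in order to reach a given quality of bound. Let $P_r$ be obtained by convexifying every group of at most $r$ of the sets, consecutive or not. Its *gap* is the worst-case ratio of the integer optimum to the optimum over $P_r$, for nonnegative costs. Let $N$ be the smaller of the number of periods and the stock bound, measured in batches. We prove the following.

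(i) For arbitrary demands, the gap of $P_1$ is at most $e/(e-1)\approx1.582$. This is tight, and the gap of $P_r$ tends to the same value if $N\to\infty$ and $r=N^{o(1)}$.

(ii) For demands that are multiples of the capacity, an explicit family of inequalities describes the convex hull of the Wagner–Whitin relaxation.

(iii) For the same demands, the limiting gap of $P_r$ falls in steps as $r$ grows:

| range of $r$ | $r\gg N$ | $N^{1/2}\ll r\ll N$ | $N^{1/3}\ll r\ll N^{1/2}$ | $N^{1/4}\ll r\ll N^{1/3}$ | $\cdots$ | $r=N^{o(1)}$ |
|---|---|---|---|---|---|---|
| limiting gap | $1$ | $1.466$ | $1.559$ | $1.578$ | $\cdots$ | $e/(e-1)$ |

Thus, in the worst case, all the inequalities that are valid for some fixed number of the sets do no better than the hulls of [6]. With integral demands, nothing is gained asymptotically by raising $r$ from $N^{0.51}$ to $N^{0.99}$.

Without stock bounds and stock fixed charges, Pochet and Wolsey [14] showed that the single-period hulls are already exact. These are hulls of mixing sets, see Günlük and Pochet [10]. For uncapacitated production with stock fixed charges, Van Vyve and Ortega [15] found the convex hull when the stocks are unbounded. With bounded stocks, Atamtürk and Küçükyavuz [1] gave valid inequalities and Wolsey [17] a tight extended formulation. Submodular inequalities for capacitated paths appear in [2], and truncated formulations were studied by Van Vyve and Wolsey [16]. Convexifying several disjunctive sets jointly is the basic step of Balas' hierarchy [3]. We know of no earlier bound on the gap of $P_r$, even for $r=1$.

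Three of our tools are borrowed. Rounding with a random threshold comes from prize-collecting problems, see Goemans [9] and Li, Du, Xiu and Xu [12], and the upper bound in (i) adapts that method. Rounding partial sums with a common random shift is classical, see [5]. The inequalities in (ii) are Lovász extensions [13] of set functions whose submodularity is to be expected from the complementarity of arcs in series [8]; see also [11, 18] for convexification by discrete convexity. Our main contributions are the matching lower bounds and the sharp analysis behind (iii).

In §2 we define the relaxations and bound the gap of $P_1$. In §3 we derive the convex hull for integral demands. In §4 we prove upper and lower bounds for $P_r$ and combine them in the main result, Theorem 13. Some open points are collected in §5.

## 2 The Wagner–Whitin relaxation and its $r$-period hulls

There are $n$ periods, the capacity is scaled to $1$, and the demands are $d_t\ge0$. The binary variable $y_t$ is the set-up in period $t$. For $0\le k\le n$, the stock $s_k$ at the end of period $k$ has a bound $u_k$ and a binary indicator $w_k$. We call these indices $k$ *nodes*. We write $y(k,t)=\sum_{i=k+1}^t y_i$, and similarly $d(k,t)$. For a set $S$ of periods, $y(S)=\sum_{t\in S}y_t$. Intervals such as $(k,t]$ are sets of integers.

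The discrete lot-sizing set $X^k$ consists of the points $(s,y,w)\in\mathbb R_+^{n+1}\times\{0,1\}^n\times\{0,1\}^{n+1}$ with

$$s_k\le u_kw_k,\qquad s_k+y(k,t)\ge d(k,t),\quad k<t\le n.$$

For a nonempty set $J$ of nodes, let $X^J=\bigcap_{k\in J}X^k$. The Wagner–Whitin relaxation is $W=\bigcap_{k=0}^nX^k$, which we assume to be nonempty. Define

$$P_r=\bigcap_{1\le|J|\le r}\operatorname{conv}(X^J).$$

Then $P_1\supseteq P_2\supseteq\dots\supseteq P_{n+1}=\operatorname{conv}(W)$, and $P_1$ is the relaxation considered in [6, §5].

Given costs $h,q,c\ge0$, let OPT and $\mathrm{LP}_r$ be the minima of $h\cdot s+q\cdot y+c\cdot w$ over $W$ and over $P_r$. Let $\Gamma(n,U,r)$ be the least $\rho$ such that $\mathrm{OPT}\le\rho\,\mathrm{LP}_r$ for all instances with $n$ periods and all $u_k\le U$. Let $\Gamma^{\mathbb Z}(n,U,r)$ be the same quantity for instances with integral demands.

### 2.1 Rounding the set-up variables

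For $y\in[0,1]^n$ define

$$\sigma_k(y)=\int_0^1\max_{k\le t\le n}\big\{\lceil d(k,t)-\xi\rceil-y(k,t)\big\}\,d\xi .$$

This function is convex and nonincreasing. Since $\int_0^1\lceil a-\xi\rceil\,d\xi=a$, for integral $y$ it equals $\max_{k\le t\le n}\{d(k,t)-y(k,t)\}$, the least stock needed at node $k$. By convexity, $s_k\ge\sigma_k(y)$ holds on $\operatorname{conv}(X^k)$.

**Lemma 1** *For every $y\in[0,1]^n$ there is a random vector $Y\in\{0,1\}^n$ such that $\mathbb EY=y$, $Y(k,t)\ge\lfloor y(k,t)\rfloor$ for all $k<t$, and $\mathbb E\,\sigma_k(Y)=\sigma_k(y)$ for all $k$.*

*Proof.* Take $\omega$ uniform in $[0,1)$ and define $Y$ by $Y(0,t)=\lfloor y(0,t)+\omega\rfloor$. Then $Y(k,t)=\lfloor y(k,t)+\omega_k\rfloor$, where $\omega_k$, the fractional part of $y(0,k)+\omega$, is uniform in $[0,1)$. This gives all but the last assertion. If $f(\xi)$ is the integrand of $\sigma_k(y)$, then the integrand of $\sigma_k(Y)$ is $\lceil f(\xi)-\omega_k\rceil$, whose mean is $f(\xi)$. ∎

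### 2.2 The gap of the single-period hulls

Call a binary vector $w$ *admissible* if $(s,y,w)\in W$ for some $(s,y)$. For $w\in[0,1]^{n+1}$ and $0<\theta\le1$, define $w^\theta_k=0$ if $1-w_k\ge\theta$, and $w^\theta_k=1$ otherwise. If $\theta$ is uniform in $(\gamma,1]$, then

$$\mathbb E\,w_k^\theta\le\frac{w_k}{1-\gamma},\tag{1}$$

with equality when $\gamma=0$.

**Theorem 2** *If $(s,y,w)\in P_1$, then $w^\theta$ is admissible for all $0<\theta\le1$. Moreover $\Gamma(n,U,r)\le e/(e-1)$ for all $n,U,r$.*

*Proof.* Let $y_t^\theta=\min\{1,y_t/\theta\}$, so that $y^\theta\ge y$. Let $Y$ be given by Lemma 1 for $y^\theta$. We check that $(\sigma(Y),Y,w^\theta)\in W$.

The inequalities $y(k,t)\ge\lceil d(k,t)-u_k\rceil$ are valid for $X^k$. They hold for $y^\theta$, hence for $Y$, and so $\sigma_k(Y)\le u_k$.

Now suppose that $1-w_k\ge\theta$. Write the point as a convex combination of points of $X^k$, and let $\bar y$ be the average set-up vector of those with $w_k=0$. Then $\bar y(k,t)\ge\lceil d(k,t)\rceil$ and $y\ge(1-w_k)\bar y$. Thus $y^\theta\ge\bar y$, so $Y(k,t)\ge\lceil d(k,t)\rceil$ and $\sigma_k(Y)=0$, as required.

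Take $\theta$ uniform in $(1/e,1]$. Then

$$\mathbb E\,\sigma_k(Y)\le\sigma_k(y)\le s_k,\qquad \mathbb EY\le\mathbb E[1/\theta]\,y=\tfrac e{e-1}\,y,\qquad \mathbb Ew^\theta\le\tfrac e{e-1}\,w.$$

The costs are nonnegative and $P_r\subseteq P_1$, so the bound follows. ∎

**Remark 3** The full lot-sizing model has production variables $0\le x_t\le y_t$, balance equations $s_{t-1}+x_t=d_t+s_t$, and unit production costs $p_t\ge0$. Eliminating $x$ changes the stock costs to $h_k+p_k-p_{k+1}$, where $p_0=p_{n+1}=0$, and adds a nonnegative constant. Assume that the new costs are nonnegative, which is the Wagner–Whitin condition. For binary $y$, the least stocks $\sigma(y)$ satisfy the balance equations with $x_t=\min\{y_t,d_t+\sigma_t(y)\}$. Hence all our upper bounds apply to the full model strengthened by $P_r$. So do the lower bounds, since the fractional points of §4.2 satisfy the balance equations with $x=y$.

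**Remark 4** In [6], $\operatorname{conv}(X^k)$ is shown to be the intersection of a mixing hull and a knapsack hull. Theorem 2 needs both.

For the mixing hulls alone, take $d_t=1$, $u_k=n$, $c_0=q_n=1$ and all other costs zero, so that $\mathrm{OPT}=1$. The point with $y=(1,\dots,1,0)$, $s=(1,\dots,1,0)$, $w_0=1/n$ and all other $w_k=1$ lies in every mixing hull and costs $1/n$.

For the knapsack hulls alone, added to the linear relaxation, take $n=1$, $0<d_1<1$, $u_0=q_1=1$, $h_0=1/d_1$ and all other costs zero. Then $\mathrm{OPT}=1$, while $y_1=d_1$, $s_0=0$, $w_0=1$ costs $d_1$.

## 3 The convex hull for integral demands

In this section and in §4.1 the demands are nonnegative integers. The bounds $u_k$ need not be integers.

### 3.1 Valid inequalities

A *test* is a triple $(\nu,S,\varepsilon)$, where $\nu$ is a node, $S\subseteq(\nu,n]$ and $\varepsilon\in\{0,1\}$. With it we associate a linear function and an integer walk:

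$$\Phi(s,y)=\varepsilon s_\nu+y(S),\qquad B_t=d(\nu,t)-|(\nu,t]\setminus S|,\quad \nu\le t\le n.$$

Since $y\le1$, and $d$ and $y$ are integral, every point of $X^k$ with $k\ge\nu$ satisfies

$$\lfloor s_k\rfloor+y(S\cap(k,t])\ge B_t-B_k,\qquad k<t\le n.\tag{2}$$

An *excursion* is a pair $E=(I,\zeta)$, where the *height* $\zeta$ is an integer, $I=I(E)$ is a nonempty maximal interval of $[\nu,n]$ on which $B<\zeta$, and $n\notin I$. Its *end* is $t(E)=\max I+1$, so that $B_{t(E)}\ge\zeta$.

Write $(I,\zeta)\preceq(I',\zeta')$ if $I\subseteq I'$ and $\zeta\le\zeta'$. We then say that the first excursion is *below* the second, and the second *above* the first. By maximality, two excursions whose intervals meet are comparable. In particular, the excursions whose intervals contain a given node form a chain and have distinct heights.

**Lemma 5** *Let $A_1,\dots,A_z$ be pairwise incomparable excursions, numbered from left to right, and let $i<z$. If $E\preceq A_i$, or if $i$ is the largest index with $A_i\preceq E$, then $t(E)\le\min I(A_{i+1})$.*

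*Proof.* The first case is clear, as $I(A_i)$ and $I(A_{i+1})$ are disjoint. In the second case $E$ is not above $A_{i+1}$. It is not below $A_{i+1}$ either, since otherwise $A_i\preceq A_{i+1}$. So $I(E)$ is disjoint from $I(A_{i+1})$, and it lies to the left because it contains $I(A_i)$. ∎

For $E=(I,\zeta)$ and $k\in I$, define

$$\operatorname{val}_k(E)=\begin{cases}1&\text{if }\zeta-B_k>u_k,\text{ or if }\varepsilon=1\text{ and }k=\nu,\\ 1-w_k&\text{otherwise.}\end{cases}$$

For a set $J$ of nodes let $m_J(E)=\max_{k\in I\cap J}\operatorname{val}_k(E)$, with value $0$ if $I\cap J=\varnothing$. When $J$ is the set of all nodes we write $m(E)$. These quantities are convex in $w$, and for $w\in[0,1]^{n+1}$ they are nondecreasing with respect to $\preceq$.

For $\nu\le a<b\le n$, let $\Phi_{a,b}=y(S\cap(a,b])$, plus $\varepsilon s_\nu$ if $a=\nu$. At a nonnegative point, the sum of these terms over disjoint subintervals of $(a,b]$ is at most $\Phi_{a,b}$.

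**Lemma 6** *If $\nu\le a<b\le n$ and $\varnothing\ne J\subseteq[a,b)$, then every point of $\operatorname{conv}(X^J)$ satisfies*

$$\Phi_{a,b}\ \ge\sum_{E:\,t(E)\le b}m_J(E).\tag{3}$$

*Proof.* By convexity it is enough to consider a point of $X^J$. Call $E$ *active* if $t(E)\le b$ and $m_J(E)=1$. The right-hand side of (3) is the number of active excursions. Let $A_1,\dots,A_z$ be the minimal active excursions from left to right, with heights $\zeta_i$. Choose $k_i\in I(A_i)\cap J$ with $\operatorname{val}_{k_i}(A_i)=1$.

Assign each active excursion to the last $A_i$ below it. Those assigned to $A_i$ form a chain, say of $\ell_i$ elements. The top one has height at least $\zeta_i+\ell_i-1$. If $t_i$ is its end, then $B_{t_i}\ge\zeta_i+\ell_i-1$. By Lemma 5, the intervals $(k_i,t_i]$ are disjoint subintervals of $(a,b]$. It remains to show that $\Phi_{k_i,t_i}\ge\ell_i$.

If $\varepsilon=1$ and $k_i=\nu$, this follows from (2) and $B_\nu\le\zeta_i-1$. Otherwise $w_{k_i}=0$ or $u_{k_i}<\zeta_i-B_{k_i}$. In both cases $B_{k_i}+\lfloor s_{k_i}\rfloor\le\zeta_i-1$, and (2) gives $y(S\cap(k_i,t_i])\ge\ell_i$. ∎

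In particular, for every test the inequality

$$\varepsilon s_\nu+y(S)\ \ge\ \sum_E m(E)\tag{4}$$

is valid for $W$. It stands for finitely many linear inequalities, one for each choice of a node in every $I(E)$. These extend the knapsack inequalities of [6, §2.2] to several stock variables.

### 3.2 Convex hull in the original space

The next lemma says that nonnegative costs decompose into tests whose inequalities can all be made tight at once. Its proof, an exchange argument, is given in the appendix.

**Lemma 7** *Let $h,q\ge0$. There are finitely many tests, with functions $\Phi^i$ and weights $\beta_i\ge0$, such that $h\cdot s+q\cdot y=\sum_i\beta_i\Phi^i(s,y)$ identically and the following holds. For every admissible $w$ there is a point $(s,y,w)\in W$ that satisfies (4) with equality for all these tests.*

Given a fractional $w$ with $w^\theta$ admissible, let $(\hat s^\theta,\hat y^\theta,w^\theta)$ be the point that Lemma 7 provides. The value of $m(E)$ at $w^\theta$ is $1$ if its value at $w$ is at least $\theta$, and is $0$ otherwise. So for $\theta$ uniform in $(\gamma,1]$, each of the tests satisfies

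$$\mathbb E\,\Phi^i(\hat s^\theta,\hat y^\theta)=\frac1{1-\gamma}\sum_E\big(m(E)-\gamma\big)^+,\tag{5}$$

where $m$ is evaluated at $w$.

**Theorem 8** *For integral demands, $\operatorname{conv}(W)$ is described by $0\le y\le1$, $0\le w\le1$, $0\le s_k\le u_kw_k$ for all $k$, and the inequalities (4) for all tests.*

*Proof.* Validity has been shown. Let $(s,y,w)$ satisfy the system.

We first check that each $w^\theta$ is admissible. For the test $(0,\varnothing,0)$, inequality (4) says that every $m(E)$ is zero. Suppose that $B_t>B_k$ for some $t>k$. Then $k$ lies in an excursion of height $B_t$, and its value there is zero. Hence $w_k=1$ and $B_t-B_k\le u_k$. Thus the all-ones set-up vector, with its least stocks, is feasible together with $w^\theta$.

Now let $h,q,c$ have arbitrary signs. Apply Lemma 7 to the positive parts $h^+,q^+$, and take $\theta$ uniform in $(0,1]$. By (4) and (5),

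$$\mathbb E\,[h^+\cdot\hat s^\theta+q^+\cdot\hat y^\theta]\le h^+\cdot s+q^+\cdot y.$$

Replace $\hat s_k^\theta$ by $u_kw_k^\theta$ where $h_k<0$, and $\hat y^\theta_t$ by $1$ where $q_t<0$. The point stays in $W$. Since $\mathbb Ew^\theta=w$, $s_k\le u_kw_k$ and $y\le1$, its expected cost is at most the cost of $(s,y,w)$. As this holds for every linear objective, $(s,y,w)$ belongs to the polytope $\operatorname{conv}(W)$. ∎

## 4 The gap of the $r$-period hulls

Let $\Pi_x$ be a Poisson variable with mean $x$, and let $F_j(x)=\mathbb E\min\{\Pi_x,j\}$. For $L\ge2$, define $\lambda_L$ and $\rho_L$ by

$$F_L(\lambda_L)=1,\qquad \rho_L=\frac1{1-e^{-\lambda_L}}.$$

The function $F_L$ increases strictly from $0$ to $L$, so $\lambda_L$ is well defined. For instance, $\lambda_2$ is the positive root of $e^x=2+x$. Since $F_L(x)$ increases to $x$ as $L\to\infty$, the numbers $\rho_2\approx1.466$, $\rho_3\approx1.559$, $\rho_4\approx1.578,\dots$ increase to $e/(e-1)$.

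### 4.1 Upper bounds for integral demands

A point of $P_r$ satisfies (3) only for $|J|\le r$. We show that these inequalities imply a truncated form of (3) for sets of almost $r^L$ nodes. In the next two lemmas a test and a point of $P_r$ are fixed.

**Lemma 9** *Let $L\ge2$ and $R,g\ge1$ be integers with $gR^{1/L}\le r$. Put $\gamma=e^{-\lambda_L}$ and $\kappa=e^{\lambda_L/g}$. Then for all $\nu\le a<b\le n$ and all $V\subseteq[a,b)$ with $|V|\le R$,*

$$\sum_{E:\,t(E)\le b}\big(m_V(E)-\gamma\big)^+\le\kappa\,\Phi_{a,b}.\tag{6}$$

*Proof.* We consider only excursions with $t(E)\le b$ and $m_V(E)\ge\gamma$. For these, $1\le|I(E)\cap V|\le R$. The *layer* of $E$ is the least $j\in\{1,\dots,L\}$ with $|I(E)\cap V|\ge R^{1-j/L}$. The layer does not increase when we move up in the order $\preceq$. Moreover, an excursion of layer $j$ has at most $R^{1/L}$ pairwise incomparable excursions of layer $j$ below it.

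Fix $j$ and $\theta\in[\gamma,1]$. Let $\mathcal F$ be the family of excursions of layer at most $j$ with $m_V(E)\ge\theta$. Let $\mathcal F_j$ consist of its members of layer exactly $j$. We claim that

$$\sum_{E\in\mathcal F_j}m_V(E)+\theta\,|\mathcal F\setminus\mathcal F_j|\le\kappa\,\Phi_{a,b}.\tag{7}$$

*Step 1: splitting the horizon.* The *atoms* are the maximal members of $\mathcal F_j$, together with those minimal members of $\mathcal F$ that are not in $\mathcal F_j$. Atoms are pairwise incomparable. Number them $A_1,\dots,A_z$ from left to right.

Each member of $\mathcal F_j$ is below exactly one atom, and we assign it to that atom. Each $E\in\mathcal F\setminus\mathcal F_j$ is above some atom. To see this, take a minimal member of $\mathcal F$ below $E$. Either it is an atom, or it is below an atom of layer $j$. In the latter case that atom is comparable with $E$, and its layer shows that it is below $E$. We assign $E$ to the last atom below it.

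Let $a_i=\min(I(A_i)\cap V)$ and $a_{z+1}=b$. By Lemma 5, every excursion assigned to $A_i$ ends at or before $a_{i+1}$.

*Step 2: choosing at most $r$ nodes for each atom.* For each of the $g$ thresholds $\tau=\kappa^{-1},\dots,\kappa^{-g}=\gamma$, consider the minimal members of

$$\{E\in\mathcal F:\ E\preceq A_i,\ m_V(E)\ge\tau\}.$$

If $A_i\in\mathcal F_j$, they all have layer $j$, so there are at most $R^{1/L}$ of them. Otherwise there is at most one. For each of them choose a node of $V$ that attains $m_V$. Let $J_i$ be the set of all nodes chosen. Then $1\le|J_i|\le r$ and $J_i\subseteq[a_i,a_{i+1})$.

Let $E\in\mathcal F$ be below $A_i$, and pick a threshold with $\tau\le m_V(E)\le\kappa\tau$. One of the minimal members for $\tau$ is below $E$, so

$$\kappa\,m_{J_i}(E)\ge\kappa\tau\ge m_V(E).$$

If instead $E$ is above $A_i$, then $\kappa\,m_{J_i}(E)\ge\kappa\,m_{J_i}(A_i)\ge\theta$. Apply Lemma 6 to $J_i$ and the interval $(a_i,a_{i+1}]$, and add over $i$. This proves (7).

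*Step 3: integrating over the thresholds.* For $0\le x\le\lambda_L$, let $G_j(x)$ be the sum of $(m_V(E)-e^{-x})^+$ over the excursions of layer at most $j$, and let $G_0=0$. These functions are Lipschitz and vanish at $0$. With $\theta=e^{-x}$, we have $G_j'(x)=\theta|\mathcal F|$ except at finitely many points. So (7) reads

$$G_j'+G_j-G_{j-1}\le\kappa\,\Phi_{a,b}.$$

On the other hand, $F_j'(x)=\Pr(\Pi_x<j)$ and $F_j(x)-F_{j-1}(x)=\Pr(\Pi_x\ge j)$, so

$$F_j'+F_j-F_{j-1}=1.$$

Hence $D_j=G_j-\kappa\,\Phi_{a,b}F_j$ satisfies $(e^xD_j)'\le e^xD_{j-1}$, with $D_j(0)=0$ and $D_0=0$. By induction $D_j\le0$ for all $j$. The inequality $D_L(\lambda_L)\le0$ is (6). ∎

The stock bounds allow us to cut a long horizon into pieces to which (6) applies.

**Lemma 10** *Suppose that $u_k\le U$ for all $k$. Suppose also that, for some $\gamma\ge0$, $\kappa\ge1$ and integer $R\ge1$, inequality (6) holds for all $a,b$ and all $V\subseteq[a,b)$ with $|V|\le R$. Then*

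$$\sum_E\big(m(E)-\gamma-U/R\big)^+\le\kappa\,\Phi.$$

*Proof.* Let $\mathcal E$ be the family of excursions with $m(E)>\gamma+U/R$, which we may assume to be nonempty. For each $E\in\mathcal E$ choose a node $k(E)$ attaining $m(E)$. Split the set of chosen nodes, from left to right, into groups $V_1,\dots,V_z$, all of size $R$ except possibly the last. Then $z-1\le|\mathcal E|/R$. Put $a_i=\min V_i$ and $a_{z+1}=n$.

Each $E=(I,\zeta)\in\mathcal E$ ends in exactly one interval $(a_i,a_{i+1}]$. If $k(E)\in V_i$, then $m_{V_i}(E)=m(E)$. Otherwise $k(E)<a_i<t(E)$, so $i\ge2$ and $a_i\in I$. In that case $m_{V_i}(E)=1=m(E)$ unless $1\le\zeta-B_{a_i}\le U$.

The excursions containing $a_i$ have distinct heights. So there are at most $U(z-1)$ exceptions in all, and each has $m(E)-\gamma\le1$. Adding (6) over the groups gives

$$\sum_{E\in\mathcal E}(m(E)-\gamma)\le\kappa\,\Phi+\frac UR|\mathcal E|,$$

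which is the assertion. ∎

**Proposition 11**

(a) *If $r>U$, then $\Gamma^{\mathbb Z}(n,U,r)\le r/(r-U)$.*

(b) *Let $L\ge2$ and $R\ge1$ be integers with $g=\lfloor rR^{-1/L}\rfloor\ge1$. Put $\eta=0$ if $R\ge n$, and $\eta=U/R$ otherwise. If $\eta<1-e^{-\lambda_L}$, then*

$$\Gamma^{\mathbb Z}(n,U,r)\le\frac{e^{\lambda_L/g}}{1-e^{-\lambda_L}-\eta}.$$

*Proof.* Take a point of $P_r$. Suppose that $\sum_E(m(E)-\gamma')^+\le\kappa\,\Phi$ for all tests, where $0\le\gamma'<1$ and $\kappa\ge1$. Choose $\theta$ uniform in $(\gamma',1]$. By Theorem 2, $w^\theta$ is admissible. By Lemma 7, (5) and (1), the expected cost of $(\hat s^\theta,\hat y^\theta,w^\theta)\in W$ is at most $\kappa/(1-\gamma')$ times the cost of the point.

For (a), Lemma 6 gives (6) with $R=r$, $\gamma=0$ and $\kappa=1$. By Lemma 10 we can take $\gamma'=U/r$.

For (b), take $\kappa=e^{\lambda_L/g}$ and $\gamma'=e^{-\lambda_L}+\eta$. If $R\ge n$, use Lemma 9 with $V=[\nu,n)$. Otherwise combine Lemmas 9 and 10. ∎

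### 4.2 Instances that attain the bounds

**Proposition 12** *For every $L\ge2$ and $\rho<\rho_L$ there is a constant $C$ such that $\Gamma^{\mathbb Z}(n,U,r)>\rho$ whenever $\min\{n,U\}\ge Cr^{L-1}$. The instances have $h=0$ and $d_t,q_t\in\{0,1\}$.*

The instances are built from a tree in which each inner vertex has many more than $r$ children. The fractional production that serves the children is counted a second time to serve their parent. A set of $r$ nodes can prevent this double use only for a small fraction of the children.

*Proof. Parameters.* Choose $\lambda>\lambda_L$ with $1/(1-e^{-\lambda})>\rho$. For a positive integer $z$, put $\alpha=z/(z+1)$ and $M=\lceil\lambda(z+1)\rceil$. Let $Z_j$ be binomial with $j$ trials and success probability $1-\alpha$. As $z\to\infty$, $Z_M$ converges in distribution to $\Pi_\lambda$, and $\alpha^M\to e^{-\lambda}$. Fix $z$ so large that $\kappa=\mathbb E\min\{Z_M,L\}$ and $\gamma=\alpha^M$ satisfy

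$$\kappa>1,\qquad\frac1{1-\gamma}>\rho.$$

Define

$$\theta_j=\alpha^j\ \ (0\le j\le M),\qquad\psi_j=\theta_j-\theta_{j+1}\ \ (j<M),\qquad\psi_M=\gamma.$$

Then $\sum_{j\ge i}\psi_j=\theta_i$, and $\psi_j=\theta_{j+1}/z$ for $j<M$. Fix integers $\mu\ge2$ and $Q$ with $\mu/(\mu-1)\le\kappa$ and $Q\ge\kappa/\min_j\psi_j$. None of these numbers depends on $r$. Finally let $\Delta=\mu r$.

*The tree.* Each vertex $v$ has a depth in $\{0,\dots,L-1\}$ and a *level* $l(v)\in\{0,\dots,M\}$. The root has depth and level $0$. A vertex $v$ of depth less than $L-1$ has $\Delta$ children of level $j$ for each $j$ with $l(v)<j\le M$. A vertex of depth $i$ has weight $c(v)=(z\Delta)^{L-1-i}$. Let $c_0$ be the weight of the root.

There are $\binom ji\Delta^i$ vertices of depth $i$ and level at most $j$. So the total weight $T_j$ of the vertices of level at most $j$ satisfies

$$\theta_jT_j=c_0\,\alpha^j\sum_{i<L}\binom jiz^{-i}=c_0\Pr(Z_j<L).$$

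Since $\mathbb E\min\{Z_M,L\}=(1-\alpha)\sum_{j<M}\Pr(Z_j<L)$, we obtain

$$\sum_v\theta_{l(v)}c(v)=\sum_{j=0}^M\psi_jT_j=\gamma T_M+\kappa c_0.\tag{8}$$

*The instance.* The *block* of a vertex $v$ is the following sequence of periods.

1. First come $c(v)$ *free* periods, with $d_t=q_t=0$. These are omitted for the root.
2. Then come the blocks of the children of $v$, in order of nondecreasing level.
3. Last come the $Qc(v)$ *paid* periods of $v$, with $q_t=1$. Every $Q$th of them has demand $1$, and the others have demand $0$.

The horizon is the block of the root. Let $k(v)$ be the node at the end of the free periods of $v$, with $k(\text{root})=0$. These nodes are distinct. Node $k(v)$ has fixed charge $c(v)$, the other nodes have none, and $h=0$.

The number of periods is $n_0\le(Q+1)T_M\le(Q+1)c_0/\gamma=O(r^{L-1})$. Set $u_k=(z+1)n_0$ for all $k$. A longer horizon is obtained by appending periods with no demand and no cost, in which the points below have $y_t=0$ and $w_t=1$.

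*The integer optimum.* Consider the test $(0,S,0)$, where $S$ is the set of paid periods. The walk $B$ falls by one in each free period and rises by one with each demand. Over the block of a non-root vertex it never exceeds its initial value, and it returns to that value at the end.

Hence the $c(v)$ demand periods of $v$ are the ends of $c(v)$ excursions containing $k(v)$. Excursions with different ends are different, so (4) gives

$$y(S)\ge\sum_vc(v)\big(1-w_{k(v)}\big)$$

on $W$. Adding the fixed charges, we get $\mathrm{OPT}\ge T_M$.

*The fractional point.* In the paid periods of $v$, let $\bar y_t=\theta_{l(v)}/Q$ if $v$ has depth $L-1$, and $\bar y_t=\gamma/Q$ otherwise. The sum of $\bar y$ over all paid periods in the block of $v$ is $\theta_{l(v)}c(v)$. This is clear at depth $L-1$. For the other vertices it follows by induction from $\gamma+\sum_{j=l(v)+1}^M\theta_j/z=\theta_{l(v)}$.

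Define $y^*_t=1$ in free periods and $y_t^*=\kappa\bar y_t\le1$ in paid periods. Let $w^*_{k(v)}=1-\theta_{l(v)}$, and $w_k^*=1$ at all other nodes. Let $s_k^*=y^*(0,k)-d(0,k)$. By (8), the cost of this point is

$$\kappa c_0+T_M-(\gamma T_M+\kappa c_0)=(1-\gamma)T_M.$$

It therefore remains to show that $(s^*,y^*,w^*)\in\operatorname{conv}(X^J)$ whenever $|J|\le r$.

*Membership.* Let $\mathcal A$ consist of the root, the vertices $v$ with $k(v)\in J$, and their ancestors. Each vertex has at most $r$ children in $\mathcal A$. Let $\mathcal A_j=\{v\in\mathcal A:l(v)\le j\}$. This set contains the parents of its non-root members.

We define scenarios $j=0,\dots,M$ with probabilities $\psi_j$. In scenario $j$, put $w^j_{k(v)}=0$ for $v\in\mathcal A_j$, and $w^j_k=1$ at all other nodes. Then $\sum_j\psi_jw^j_k=w_k^*$ for $k\in J$. Put $y^j_t=1$ in the free periods. For each $v\in\mathcal A_j$, produce $c(v)$ units as follows.

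- If $v$ has depth $L-1$ or $j=M$, put $y^j_t=1/Q$ in the paid periods of $v$.
- Otherwise, consider the $\Delta'\ge\Delta-r$ children of $v$ that have level $j+1$ and are not in $\mathcal A$. In all paid periods of their blocks put $y^j_t=\bar y_t\Delta/(\Delta'\psi_j)$. Each such block has $\bar y$-sum $\theta_{j+1}c(v)/(z\Delta)=\psi_jc(v)/\Delta$, so the total is $c(v)$.

In the remaining paid periods put $y_t^j=0$.

The blocks used in the second case belong to vertices outside $\mathcal A$ whose parents are in $\mathcal A$. They are pairwise disjoint and contain no paid period of a vertex of $\mathcal A$. Each is used in only one scenario. Since $\Delta/\Delta'\le\kappa$, we have $\sum_j\psi_jy_t^j\le y_t^*$ in these blocks. In the paid periods of a vertex of $\mathcal A$, the same sum equals $\bar y_t$. Also $y_t^j\le\kappa/(Q\psi_j)\le1$ in every paid period.

In scenario $j$, serve the demands of each $v\in\mathcal A_j$ with the units just described, and those of each $v\notin\mathcal A_j$ from its own free periods. No unit is carried across a node with $w^j_k=0$. Indeed, a vertex outside $\mathcal A_j$ has no descendant in $\mathcal A_j$. Moreover, all children of $v$ from those of level $j+1$ onwards are outside $\mathcal A_j$. Consequently

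$$y^j(k,t)\ge d(k,t)\quad\text{for all }t>k\text{ whenever }w_k^j=0.\tag{9}$$

Draw $j$ at random and round $y^j$ by Lemma 1. As the demands are integral, (9) is preserved. Then raise entries from $0$ to $1$ at random, so that the resulting binary vector $Y$ has mean exactly $y^*$. Since $\sigma_k(Y)\le n_0\le u_k$, we have $(\sigma(Y),Y,w^j)\in W$.

By (9) for $k=0$, we have $Y(0,t)\ge d(0,t)$ for all $t$. Hence $\sigma_k(Y)\le Y(0,k)-d(0,k)$, and so $\mathbb E\,\sigma_k(Y)\le s^*_k$. Also $s_k^*\le u_kw_k^*$: both sides vanish for $k=0$, while for $k\ge1$ we have $s_k^*\le n_0$ and $w^*_k\ge1/(z+1)$.

For each $k\in J$ we can therefore move the stock from $\sigma_k(Y)$ towards $u_kw_k^j$, by the same fraction in every outcome, until its mean is $s_k^*$. The coordinates $s_k,w_k$ with $k\notin J$ are restricted in $X^J$ only by their domains. Thus the point belongs to $\operatorname{conv}(X^J)$, and $\mathrm{OPT}\ge\mathrm{LP}_r/(1-\gamma)$ with the point's cost $(1-\gamma)T_M$ as an upper bound on $\mathrm{LP}_r$. Since $\mathrm{OPT}>0$ and $1/(1-\gamma)>\rho$, the proposition follows. ∎

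### 4.3 The limiting gap

The two propositions together give the main result.

**Theorem 13** *Consider any sequence of triples $(n,U,r)$ with $N=\min\{n,U\}\to\infty$.*

(a) *If $r=N^{o(1)}$, then both $\Gamma(n,U,r)$ and $\Gamma^{\mathbb Z}(n,U,r)$ tend to $e/(e-1)$.*

(b) *If $r/N^{1/L}\to\infty$ and $r/N^{1/(L-1)}\to0$ for an integer $L\ge2$, then $\Gamma^{\mathbb Z}(n,U,r)\to\rho_L$.*

(c) *If $r/N\to\infty$, then $\Gamma^{\mathbb Z}(n,U,r)\to1$.*

*Proof.* (a) For every $L$ we have $r^{L-1}/N\to0$. By Proposition 12, $\liminf\Gamma^{\mathbb Z}\ge\rho_L$ for every $L$, and $\rho_L\to e/(e-1)$. Theorem 2 gives $\Gamma^{\mathbb Z}\le\Gamma\le e/(e-1)$.

(b) The lower bound is Proposition 12. For the upper bound, apply Proposition 11(b) with $R=\lceil(Nr^L)^{1/2}\rceil$. Then $R/N\to\infty$ and $R/r^L\to0$. Hence $g\to\infty$, and $\eta\to0$ whether $N=n$ or $N=U$.

(c) When $N=n$ and $r>n$, we have $P_r=\operatorname{conv}(W)$. When $N=U$, use Proposition 11(a). ∎

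## 5 Concluding remarks

The lower bounds apply to every relaxation that contains $P_r$. This includes hulls of windows of $r$ consecutive stock variables, and any family of cuts each of which is valid for some $r$ of the sets $X^k$. The upper bounds for growing $r$ use non-consecutive nodes. They measure the strength of such cuts, and do not provide a small formulation of $P_r$.

Two cases are not settled here. For fractional demands in the range of Theorem 13(b), we only know that the limiting gap lies between $\rho_L$ and $e/(e-1)$. Our sharper upper bound relies on Lemma 7, which uses the integrality of the demands. We have also not determined the gap at the transitions $r=\Theta(N^{1/L})$.

Finally, the instances of §4.2 need stock bounds that are large compared with $r$, and Proposition 11(a) shows that this is unavoidable for integral demands. It is natural to ask whether a bound of the form $1+O((U+1)/r)$ holds for arbitrary demands.

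## A Proof of Lemma 7

The decomposition into level sets used below is the one behind the greedy algorithm for polymatroids [4, 7]. We give a direct proof.

*The tests.* Let $H_t=\sum_{k<t}h_k$ for $0\le t\le n+1$. Put $\pi_0=0$ and $\pi_t=q_t-H_t$ for $1\le t\le n$. For a real number $\ell\ge-H_{n+1}$, call a period $t\in\{0,\dots,n\}$ *dear* if $\pi_t>\ell$, and *cheap* otherwise. With $\ell$ we associate a test as follows.

- If $\ell\ge0$, take $\nu=0$ and $\varepsilon=0$. In this case period $0$ is cheap.
- If $-H_{\nu+1}\le\ell<-H_\nu$, take this $\nu$ and $\varepsilon=1$. In this case periods $0,\dots,\nu$ are dear.

In both cases $S$ is the set of dear periods after $\nu$.

The variable $s_k$ appears in the function $\Phi$ of this test exactly when $-H_{k+1}\le\ell<-H_k$. The variable $y_t$ appears exactly when $-H_t\le\ell<\pi_t$. These intervals have lengths $h_k$ and $q_t$, so integrating $\Phi$ over $\ell$ gives $h\cdot s+q\cdot y$. Only finitely many tests occur, and $\Phi=0$ for large $\ell$. Discarding the latter range, we obtain the tests and their weights.

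*An optimal plan.* Let $w$ be admissible and put $\bar u_k=\lfloor u_k\rfloor w_k$. A *plan* is an integral vector $(s,y)$ with

$$y\in\{0,1\}^n,\qquad s_{t-1}+y_t=d_t+s_t,\qquad0\le s_k\le\bar u_k,\qquad s_n=0.$$

Plans exist: take a feasible set-up vector, its least stocks, and the production quantities of Remark 3, which are binary because the demands are integral. Every plan gives a point $(s,y,w)\in W$.

Write $y_0=s_0$, regarding the initial stock as production in period $0$. Since $s_k=\sum_{t>k}(d_t-y_t)$, the cost $h\cdot s+q\cdot y$ of a plan is $\sum_{t=0}^n\pi_ty_t$ plus a constant. Fix a plan of minimum cost, and fix $\ell$.

Call a cheap period $i$ *idle* if $i=0$ or $y_i=0$. By optimality, no unit of production can be moved from a dear period $j$ with $y_j\ge1$ to an idle period $i$. Such a move would be possible in either of the following situations:

$$i>j\ \text{ and }\ s_k>0\ \text{ for } j\le k<i;\qquad\quad i<j\ \text{ and }\ s_k<\bar u_k\ \text{ for } i\le k<j.\tag{10}$$

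Let $C_k=B_k+s_k$ for $k\ge\nu$. In a period $t>\nu$, the sequence $C$ rises by one if $t\in S$ and $y_t=1$, falls by one if $t$ is idle, and is otherwise constant. The value $\Phi(s,y)$ is the number of pairs $(t,\zeta)$ of the following two kinds:

1. $t\in S$, $y_t=1$ and $\zeta=C_t$;
2. $\varepsilon=1$, $t=\nu$ and $\zeta$ is an integer with $B_\nu<\zeta\le C_\nu$.

We map these pairs injectively to excursions with $m(E)=1$. Together with (4), this proves equality in (4).

*The map.* Given a pair $(t,\zeta)$, let $k_0=t-1$ for the first kind and $k_0=\nu$ for the second. Then $B_{k_0}<\zeta$. Let $t'$ be the first node from $t$ onwards with $s_{t'}=0$. Note that $t'>k_0$.

There is no idle period in $(t,t']$. For the first kind, apply (10) with $j=t$. For the second kind, apply it to the last $j\le\nu$ with $y_j\ge1$. This period exists because $s_\nu>0$, it is dear, and $s_j,\dots,s_\nu>0$.

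It follows that $C\ge\zeta$ on $[t,t']$, and so $B_{t'}=C_{t'}\ge\zeta$. Thus $k_0$ lies in an excursion $E$ of height $\zeta$ with $t(E)\le t'$. We map $(t,\zeta)$ to $E$.

*Injectivity.* Let $(t_2,\zeta)$ be another pair with the same height and $t_2>t$. It is of the first kind, so $C_{t_2-1}=\zeta-1$. Since $C\ge\zeta$ on $[t,t']$, we have $t_2-1>t'$. Hence this pair is mapped to a different excursion.

*The value of $E$.* For a pair of the second kind, $\nu\in I(E)$ and $\operatorname{val}_\nu(E)=1$.

For a pair of the first kind, let $k$ be the last node of $[\nu,t)$ with $s_k=\bar u_k$. If there is none, then $\varepsilon=1$, since otherwise (10) would allow a unit to be moved from $t$ to period $0$. In that case we put $k=\nu$.

By (10) there is no idle period strictly between $k$ and $t$. Therefore

$$B_i\le C_i\le C_{t-1}=\zeta-1\qquad\text{for }k\le i<t,$$

which shows that $k\in I(E)$. If $s_k=\bar u_k$, then either $w_k=0$ or $\zeta-B_k\ge\lfloor u_k\rfloor+1>u_k$. Otherwise $k=\nu$ and $\varepsilon=1$. In every case $\operatorname{val}_k(E)=1$, so $m(E)=1$. ∎
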